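# Static RASR: Optimal Polynomial-Time Rates for Entropic Risk and EVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

The RASR framework of Hau, Petrik, Ghavamzadeh, and Russel controls epistemic and aleatory risk together, but it assumes that the unknown model is redrawn at every step. Its solution then depends only on the posterior mean and ignores the amount of data. We study the static setting, in which the model is drawn once. The posterior is a product of Dirichlet distributions with at least $n$ counts per state-action pair, and the effective horizon is $H$.

When aleatory risk is entropic and epistemic risk is measured by VaR, CVaR, or EVaR, we give a polynomial-time algorithm with loss $\tilde O(H/n)$ against all history-dependent policies, for any number of states. Earlier guarantees decay as $n^{-1/2}$, even without aleatory risk. We show that any polynomial improvement is NP-hard. The joint EVaR objective behaves very differently: loss $O(1/\log(n/H))$ is achievable, and improving the exponent of the logarithm is NP-hard.

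## 1 Introduction

A policy computed from data can perform badly because the estimated model is wrong (*epistemic* uncertainty) or because the trajectory is unlucky (*aleatory* uncertainty). Hau et al. [1] introduced RASR to guard against both. They solve it for the entropic risk measure (ERM) and entropic value-at-risk (EVaR) using a dynamic program (DP) with a time-dependent risk level.

Their results assume *dynamic* uncertainty, in which a fresh model is drawn at each step. They prove that RASR then reduces to planning in the mean model. Ten observations and a million observations with the same posterior mean therefore give the same policy. The *static* model describes an unknown but fixed environment, and they leave it for future work.

Static uncertainty is harder because repeated visits to a state are correlated and a policy can learn while it acts. Even without aleatory risk, the only monotone law-invariant measures that admit Bellman equations in this setting are the worst and best cases [2]. Known tractable approximations have loss of order $n^{-1/2}$ [3, 4]. This is the order of the epistemic risk premium itself, so such bounds cannot show that a method captures the premium.

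Our goal is to determine how accurately static RASR can be solved in polynomial time under Dirichlet posteriors.

Our first contribution (Section 3) answers this question for entropic aleatory risk. Up to $\tilde O(H/n)$, the optimal static value equals the optimal ERM value in the worst model of an ellipsoid whose radius depends only on the epistemic risk measure. We compute a policy of this accuracy by repeatedly calling the DP of [1], and we prove a matching hardness result.

Our second contribution (Section 4) answers the question for RASR-EVaR. Under dynamic uncertainty, this objective is essentially as easy as RASR-ERM. Under static uncertainty, the best polynomial-time rate is only logarithmic. Section 5 discusses related work.

## 2 Preliminaries

We consider an MDP with finitely many states, a finite action set in each state, rewards $r(s,a)\in[0,1]$, initial state $s_0$, and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. We normalize the return to $[0,1]$:
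$$R_t=\frac1H\sum_{k<t}\gamma^k r(S_k,A_k),\qquad R^\pi=R_\infty .$$
A policy in $\Pi_{HR}$ chooses actions using the history and a private random seed. Its *loss* is the supremum of the objective over $\Pi_{HR}$ minus its own objective value.

**Static soft-robust MDP.** We call a state-action pair $i=(s,a)$ a *row*. The transition vectors are drawn once and independently, with $P_i\sim\mathrm{Dir}(n_i\bar p_i)$ on the support of the mean $\bar p_i$. Throughout,
$$n=\min_i n_i,\qquad \varepsilon=H/n\le 1/2 .$$
Some results use the following condition. It holds for raw counts and for the Jeffreys and uniform priors.

**Assumption 1.** Every nonzero parameter $n_i\bar p_{ij}$ is at least $1/2$.

**Risk measures.** For $\alpha>0$, $\beta\in[0,1)$, and $b=-\log(1-\beta)$, let
$$\mathrm{ERM}^\alpha[X]=-\alpha^{-1}\log\mathbb E e^{-\alpha X},\qquad \mathrm{EVaR}^\beta[X]=\sup_{\alpha>0}\big(\mathrm{ERM}^\alpha[X]-b/\alpha\big),$$
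with $\mathrm{ERM}^0=\mathbb E$. A risk measure $\psi$, defined on variables with all exponential moments, is *admissible* in either of two cases.

1. It is law-invariant and coherent (monotone, translation equivariant, superadditive, and positively homogeneous), and $\psi\ge\mathrm{EVaR}^\beta$. We set $\kappa=1+b$. This covers the mean, $\mathrm{CVaR}^\beta$, $\mathrm{EVaR}^\beta$, and their convex combinations.
2. It is $\mathrm{VaR}^\beta$, the $(1-\beta)$-quantile, with $\beta\ge1/2$. We set $\kappa=1+b+\log(1/\varepsilon)$.

Let $z=-\psi[Z]$ for a standard normal $Z$. In both cases $0\le z\le\sqrt{2b}$.

**RASR.** The nested objective is
$$\rho(\pi)=\psi\big[\mathrm{ERM}^\alpha[R^\pi\mid P]\big].\tag{1}$$
For $\alpha=0$, it includes the percentile criterion [3] and the static soft-robust criterion [5]. We also study the two *joint* objectives of [1], $\mathrm{ERM}^\alpha[R^\pi]$ and $\mathrm{EVaR}^\beta[R^\pi]$, with static $P$.

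**Planning in a known model.** Let $u(x)=(1-e^{-\alpha x})/\alpha$, with $u(x)=x$ for $\alpha=0$. Let $\varphi$ be its inverse on $[0,u(1)]$, extended affinely to a $C^1$ function on $\mathbb R$. Then $1\le\varphi'\le e^\alpha$, and $\varphi'$ is $\alpha e^{2\alpha}$-Lipschitz. Define
$$F^\pi(Q)=\mathbb E[u(R^\pi)\mid P=Q],\qquad V(Q)=\max_\pi F^\pi(Q),$$
so that $\mathrm{ERM}^\alpha[R^\pi\mid P]=\varphi(F^\pi(P))$.

In model $Q$, let $V_t(s)\in[0,\gamma^t]$ be the optimal expectation of $u(R_\infty-R_t)$ from $S_t=s$. The DP of [1, 6], in exponential form, is
$$V_t(s)=\max_a\big\{u(y)+e^{-\alpha y}\langle Q_{sa},V_{t+1}\rangle\big\},\qquad y=\gamma^t r(s,a)/H.\tag{2}$$
Let $\mathrm{Plan}(Q,\alpha)$ be the deterministic Markov policy obtained by running (2) backward from terminal value zero at time $T'=\lceil 2H\log n\rceil$. Its later actions are arbitrary.

We write $C,c$ for positive universal constants and $C_\alpha$ for constants at most $Ce^{3\alpha}$. The level $\alpha$ refers to the normalized return.

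## 3 Static RASR-ERM Framework

This section reduces (1) to planning in known models, gives the algorithm, and shows that its rate is optimal. The proofs are in Appendix A.

### 3.1 Ellipsoidal Formulation for Static RASR-ERM

Let $\mu^\pi=\mathbb E F^\pi(P)$. Let $L^\pi$ be the $L^2$ projection of $F^\pi-\mu^\pi$ onto affine functions of $P$, and let $\sigma^\pi=\|L^\pi\|_2$. Our first result shows that the posterior value of every policy is nearly Gaussian, including policies that learn.

**Theorem 1 (Gaussian Approximation).** *Under Assumption 1, for every $\pi\in\Pi_{HR}$ there is a coupling with a standard normal $Z$ such that*
$$\|F^\pi(P)-\mu^\pi-\sigma^\pi Z\|_p\le Cp\,\varepsilon\qquad\text{for all }p\ge2 .$$
*Consequently, for every admissible $\psi$,*
$$|\rho(\pi)-\varphi(\mu^\pi-z\sigma^\pi)|\le C_\alpha\kappa\varepsilon .$$

To optimize $\mu^\pi-z\sigma^\pi$, we express it through perturbations of the mean model. Consider arrays $w=(w_{ij})$ on the support of $\bar p$ with $\langle\bar p_i,w_i\rangle=0$ for every row. Define
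$$\langle w,w'\rangle_*=\sum_{i,j}(n_i+1)\bar p_{ij}w_{ij}w'_{ij},\qquad \mathcal W=\{w:\|w\|_*\le z,\ |w_{ij}|\le\tfrac12\},$$
and
$$Q^w_{ij}=\bar p_{ij}(1+w_{ij}),\qquad \ell_w=\sum_i(n_i+1)\langle w_i,P_i\rangle,\qquad J(\pi,w)=\mathbb E[(1+\ell_w)\,u(R^\pi)].$$
Minimizing $J(\pi,\cdot)$ over $\mathcal W$ recovers $\mu^\pi-z\sigma^\pi$ up to $2z^2\varepsilon$; see (11). The next theorem shows that one DP call nearly maximizes $J(\cdot,w)$.

**Theorem 2 (Linear Response).** *Let the Dirichlet parameters be arbitrary, and suppose $z^2\varepsilon\le1$. Set $E=C(1+\alpha)(1+z^2)\varepsilon$. For every $w\in\mathcal W$,*
$$V(Q^w)-E\ \le\ J(\mathrm{Plan}(Q^w,\alpha),w)\ \le\ \sup_{\pi\in\Pi_{HR}}J(\pi,w)\ \le\ V(Q^w)+E .$$

Since $\mathrm{ERM}^\alpha[R^\pi]=\varphi(J(\pi,0))$, the case $z=0$ gives a static version of the mean-model reduction in [1].

**Corollary 3.** *For arbitrary Dirichlet parameters, both $\sup_\pi\mathrm{ERM}^\alpha[R^\pi]$ and the joint ERM of $\mathrm{Plan}(\bar p,\alpha)$ are within $C(1+\alpha)e^\alpha\varepsilon$ of $\max_\pi\mathrm{ERM}^\alpha[R^\pi\mid P=\bar p]$.*

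For the nested objective, an ellipsoid replaces the mean model.

**Theorem 4 (Ellipsoidal Formula).** *Under Assumption 1, every admissible $\psi$ satisfies*
$$\Big|\sup_{\pi\in\Pi_{HR}}\rho(\pi)-\min_{w\in\mathcal W}\max_\pi\mathrm{ERM}^\alpha[R^\pi\mid P=Q^w]\Big|\le C_\alpha\kappa\,\frac Hn .$$

All rows share the single budget $z^2$. A credible ellipsoid would need a budget proportional to the number of model parameters.

### 3.2 Algorithm for Optimizing Static RASR-ERM

The algorithm runs stochastic gradient descent on $w$ and responds to each iterate with the DP. Let $T$ be an independent time with $\mathbb P(T=t)=\gamma^t/H$, and let
$$U_t=H\gamma^{-t}\big(u(R_{t+1})-u(R_t)\big)\in[0,1].$$

> **Algorithm 1: Static RASR-ERM**
>
> **Input:** risk parameters $\alpha,z$ and failure probability $\zeta$.
>
> Set $K=\lceil H/(\zeta\varepsilon)^2\rceil$, $\eta=z/\sqrt{2HK}$, and $w_1=0$. For $k=1,\dots,K$:
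>
> 1. Compute $\pi_k=\mathrm{Plan}(Q^{w_k},\alpha)$.
> 2. Draw $T$ and simulate $T$ transitions of $\pi_k$, starting from the original counts. Draw each transition from the current posterior mean and add it to the counts. Let $\bar P_T$ be the final posterior mean.
> 3. Set $\hat g_k=U_T(\bar P_T-\bar p)/\bar p$, dividing entrywise.
> 4. Let $w_{k+1}$ be the $\|\cdot\|_*$-projection of $w_k-\eta\hat g_k$ onto $\mathcal W$.
>
> **Return** the policy $\hat\pi$ that draws $k$ uniformly at time zero and then follows $\pi_k$.

**Theorem 5.** *Under Assumption 1 and for admissible $\psi$, with probability at least $1-\zeta$,*
$$\sup_{\pi\in\Pi_{HR}}\rho(\pi)-\rho(\hat\pi)\le C_\alpha\kappa\,\frac Hn .$$

Each of the $O(n^2/(H\zeta^2))$ rounds uses one DP, one episode of expected length below $H$, and one convex projection. The expected running time is polynomial in the MDP size, the count $n$, and $1/\zeta$.

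The policy $\hat\pi$ does not learn during execution, yet it competes with all policies that do. Unlike in dynamic RASR, randomization is necessary.

**Proposition 6.** *Let $\alpha=0$, $H\ge2$, and $\varepsilon\le1/8$. There is a four-state instance satisfying Assumption 1 in which every deterministic policy has loss at least $cz\sqrt\varepsilon-C\kappa\varepsilon$.*

Thus, when $z>0$, no method that returns deterministic policies can improve on the rate $n^{-1/2}$.

### 3.3 Optimality of the Rate

We call a loss *efficiently achievable* if a randomized polynomial-time algorithm returns, with probability at least $2/3$, a policy with at most that loss. The policy must be executable in time polynomial in the input size and the history length.

**Theorem 7.** *Fix $\alpha\ge0$, an admissible $\psi$, a rational $\theta\in(0,1)$, and $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, loss $n^{-\delta}H/n$ in (1) is not efficiently achievable. This holds even when $H=n^\theta$ and the Dirichlet parameters are integers written in unary. The same holds for the joint ERM objective.*

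The exponents of both $H$ and $n$ in Theorem 5 are therefore optimal.

## 4 Static RASR-EVaR Framework

We now turn to the joint objective $\mathrm{EVaR}^\beta[R^\pi]$ with $\beta\in(0,1)$. The proofs are in Appendix B.

The grid search of [1] still gives a guarantee if its risk levels are capped. Let $\bar\alpha=\frac12\log(1/\varepsilon)$ and $\alpha_k=\bar\alpha/k$ for $k=1,\dots,\lceil\bar\alpha/b\rceil$. Choose $k$ to maximize
$$\max_\pi\mathrm{ERM}^{\alpha_k}[R^\pi\mid P=\bar p]-b/\alpha_k,$$
and return $\mathrm{Plan}(\bar p,\alpha_k)$.

**Theorem 8.** *For arbitrary Dirichlet parameters, this policy has loss at most $C(1+b)/\log(n/H)$ in the static joint EVaR objective.*

This slow rate is inherent in the problem.

**Theorem 9.** *Fix $\beta\in(0,1)$ and $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither of the following losses is efficiently achievable for static joint EVaR:*

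*(a) $(\log(n/H))^{-1-\delta}$, for rational parameters written in binary;*

*(b) $(H/n)^\delta$, even for integer parameters written in unary.*

EVaR is sensitive to the logarithm of a rare event's probability. The relative uncertainty in that probability can remain large no matter how many ordinary transitions have been observed.

Theorem 9 also explains the dependence on $\alpha$ in Corollary 3. A polynomial constant there would allow $\bar\alpha$ to be a small power of $1/\varepsilon$, contradicting part (b).

## 5 Related Work

Delage and Mannor [3] introduced the percentile criterion for MDPs and analyzed an approximation for Dirichlet posteriors. Later work builds smaller rectangular ambiguity sets [7], a VaR Bellman operator [4], and approximations to static mean-CVaR objectives [5]. Bayesian composite-risk models [8] use both kinds of risk but apply them stage by stage, which defines a different objective. To our knowledge, no earlier polynomial-time method has a uniform $o(n^{-1/2})$ guarantee for static VaR, CVaR, or EVaR.

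| Method | Epistemic risk | Aleatory risk | Static loss |
|---|---|---|---|
| Delage and Mannor [3] | VaR | Mean | order $n^{-1/2}$ |
| Lobo et al. [4] | VaR | Mean | order $n^{-1/2}$, asymptotically |
| Hau et al. [1] | ERM or EVaR | same, jointly | not analyzed |
| Theorems 5 and 7 | VaR, CVaR, EVaR | ERM or mean | $\tilde O(H/n)$, optimal exponents |
| Theorems 8 and 9 | EVaR | same, jointly | $O(1/\log(n/H))$, optimal exponent |

Several ingredients come from earlier work. Gupta [9] showed that Bayesian ambiguity ellipsoids can have dimension-free radii for constraints concave in the parameter, a property that MDP values lack. Playing online gradient descent against an optimization oracle follows Ben-Tal et al. [10].

Theorem 1 combines the polynomial eigenfunctions of conjugate families [11] with the method of second-order concentration [12]. Its last step is a diffusion version of the Stein-kernel bounds in [13]. Theorem 2 adapts the total-variance argument of [14] to a changing posterior. For $\alpha=z=0$, its error can be compared with the exploration bonus of Kolter and Ng [15], which has order $H^2/n$ on our scale.

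## 6 Conclusion and Future Work

We determined the polynomial-time rates of static RASR under independent Dirichlet posteriors. With entropic aleatory risk, a mixture of DP solutions has loss $\tilde O(H/n)$. With joint EVaR, the loss decays only logarithmically. The exponents in both rates are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our results do not cover correlated rows or an inner EVaR in (1). The exact joint EVaR rate under Assumption 1 also remains open: it lies between the bounds of Theorems 8 and 9(b).

## Appendix A: Proofs of Section 3

Attach to each row $i$ a stack of successors that are i.i.d. from $P_i$ given $P$. The $k$-th use of the row reads its $k$-th entry. Let $\mathcal G_t$ be generated by the first $t$ entries of every stack. Let $\mathcal F_t$ be generated by the seed and $S_0,\dots,S_t$.

Then $A_t$, $R_{t+1}$, and $U_t$ are $\mathcal F_t$-measurable, and $\mathcal F_t$ is determined by the seed and $\mathcal G_t$. Given $\mathcal F_t$, the rows are independent Dirichlet vectors with updated counts and mean $\bar P_t$. Finally,
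$$u(R^\pi)=\sum_t\mathbb P(T=t)\,U_t,\qquad \mathbb P(T\ge t)=\gamma^t,\qquad\mathbb ET\le H .\tag{3}$$

### Proof of Theorem 1

We omit $\pi$ and use the notation of Appendix C. By (3), $F=\sum_t\mathbb P(T=t)F_t$, where $F_t=\mathbb E[U_t\mid P]$. Put $\Delta=F-\mu-L$.

*Step 1: derivatives of $F$.* In the coordinates $x_{ij}=\sqrt{P_{ij}}$, we have $F_t=\langle\Psi,D\Psi\rangle$. Here $\Psi=\bigotimes_i x_i^{\otimes t}$ is a unit vector, and $D$ is diagonal with entries $\mathbb E[U_t\mid\mathcal G_t]\in[0,1]$.

Along a unit-speed geodesic, $x_i'=\omega_ie_i$ and $x_i''=-\omega_i^2x_i$, where $e_i\perp x_i$ is a unit vector and $\sum_i4n_i\omega_i^2=1$. Let $q=t\sum_i\omega_i^2\le t/(4n)$. Tensors with different sets of factors replaced by $e_i$ are orthogonal. Hence $\|\Psi'\|^2=q$ and $\|\Psi''\|^2\le3q^2$.

It follows that $|F_t'|\le2\sqrt q$ and $|F_t''|\le6q$. Averaging over $T$ gives
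$$|\nabla F|\le\sqrt\varepsilon,\qquad\|\mathrm{Hess}\,F\|_{\rm op}\le2\varepsilon .\tag{4}$$

*Step 2: the linear part.* Write $L=\sum_i\langle h_i,P_i\rangle$ with $\langle\bar p_i,h_i\rangle=0$. The Dirichlet covariance formula gives
$$\mathrm{Cov}(F,P_{ij})=\mathrm{Cov}(L,P_{ij})=\bar p_{ij}h_{ij}/(n_i+1).$$
Weighting the law of $P$ by $P_{ij}/\bar p_{ij}$ adds one count at $(i,j)$. Equivalently, it replaces $P_i$ by $(1-B)P_i+B\delta_j$ for an independent $B\sim\mathrm{Beta}(1,n_i)$. Coupling the $t$ samples shows that this changes $F_t$ by at most $tB$. Since $\mathbb EB=1/(n_i+1)$,
$$|h_{ij}|\le H.\tag{5}$$
Along the geodesic, $|L''|\le4H\sum_i\omega_i^2\le\varepsilon$. Thus $|\nabla L|$ and $|\nabla\Delta|$ are both $3\varepsilon$-Lipschitz.

*Step 3: the remainder.* Let $\Delta_t$ be the part of $F_t$ of degree at least two, and let $\lambda=t/(n+t)$. Lemmas 10 and 11 give
$$\mathbb E|\nabla\Delta_t|^2\le\sup_{k\ge2}k^2\lambda^k\le\frac{4\lambda^2}{(1-\lambda)^2}=\frac{4t^2}{n^2}.$$
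The second inequality holds because $\lambda^{k-2}(1-\lambda)^2$ is largest at $\lambda=1-2/k$.

Therefore $\||\nabla\Delta|\|_2\le2\varepsilon$. Applying (13) first to $|\nabla\Delta|$ and then to $\Delta$ yields $\|\Delta\|_p\le Cp\varepsilon$. The degree-one case of Lemma 10 similarly gives $\sigma\le\sqrt\varepsilon$.

*Step 4: the coupling.* Since $\mathbb E|\nabla L|^2=\sigma^2$, applying (13) to $|\nabla L|$ gives $\||\nabla L|-\sigma\|_p\le C\sqrt p\,\varepsilon$.

Let $P(s)$ be the stationary diffusion with generator $\mathcal L$. Since $\mathcal LL=-L$, Itô's formula gives, for a Brownian motion $B$ on a possibly enlarged space,
$$L(P(s))=e^{-s}L(P(0))+\sqrt2\int_0^se^{-(s-s')}|\nabla L|(P(s'))\,dB_{s'} .$$
Replacing $|\nabla L|$ by $\sigma$ makes the last term Gaussian with variance $\sigma^2(1-e^{-2s})$. The Burkholder–Davis–Gundy inequality, with constant $C\sqrt p$, and Minkowski's inequality bound the $L^p$ error of this replacement by $Cp\varepsilon$.

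Letting $s\to\infty$ bounds the $p$-Wasserstein distance from $L$ to $\sigma Z$ by $Cp\varepsilon$. The quantile coupling attains these distances for all $p$ at once. Together with Step 3, this proves the first claim.

*Step 5: the risk measure.* By (4) and (13), $\|(F-\mu)^2\|_p\le Cp\varepsilon$. Taylor's formula then gives
$$\|\varphi(F)-\varphi(\mu)-\varphi'(\mu)\sigma Z\|_p\le C_\alpha p\varepsilon .$$
By Lemma 12, $\rho(\pi)$ is within $C_\alpha\kappa\varepsilon$ of $\varphi(\mu)-z\varphi'(\mu)\sigma$. This differs from $\varphi(\mu-z\sigma)$ by at most $C_\alpha z^2\sigma^2\le C_\alpha\kappa\varepsilon$. ∎

### Proof of Theorem 2

Write $Q=Q^w$, $\ell=\ell_w$, and $\xi_t=1+t/H$. Let $v_t=\gamma^{-t}V_t$, which takes values in $[0,1]$.

The function $v_t$ is the optimal expected utility of the return at risk level $\alpha\gamma^t$. Since $u(x)$ is nonincreasing in the risk level, $v_t\le v_{t+1}$. Equation (2) gives $v_t(s)\ge\gamma e^{-\alpha/H}\langle Q_{sa},v_{t+1}\rangle$. Thus, for every row,
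$$\langle Q_{sa},v_t\rangle\le\langle Q_{sa},v_{t+1}\rangle\le v_t(s)+(1+\alpha)/H .\tag{6}$$

Fix any policy. Let $i_k=(S_k,A_k)$, and let $p_k$ be row $i_k$ of $\bar P_k$. For a function $f$ on states, define
$$m_k(f)=\langle p_k-\bar p_{i_k},f\rangle,\qquad c_k(f)=\langle Q_{i_k}-\bar p_{i_k},f\rangle,\qquad d_k(f)^2=\mathrm{Var}_{p_k}(f).$$

*Step 1: two elementary bounds.* For deterministic functions $(f_i)_i$, each $\langle\bar P_{t,i}-\bar p_i,f_i\rangle$ is a martingale. At step $k$, only the one with $i=i_k$ moves, and its increment has conditional variance at most $d_k(f_{i_k})^2/n^2$. Bounding the square for the current row by the sum over all rows gives
$$\mathbb E\,m_t(f_{i_t})^2\le n^{-2}\sum_{k<t}\mathbb E\,d_k(f_{i_k})^2 .\tag{7}$$
Also, $c_k(f)=\mathrm{Cov}_{\bar p_{i_k}}(w_{i_k},f)$ and $\bar p_{i_k}\le(1+k/n)p_k\le\xi_kp_k$. By Cauchy–Schwarz,
$$|c_k(f)|\le z\sqrt{\xi_k/n}\;d_k(f).\tag{8}$$

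*Step 2: total variance.* Let $(f_k)$ be either the sequence $(v_k)$ or a constant sequence equal to some $v_j$. We claim that
$$\mathcal V:=\sum_{k<t}\mathbb E\,d_k(f_{k+1})^2\le C(1+\alpha)\xi_t^2 .\tag{9}$$
Because these functions take values in $[0,1]$,
$$d_k(f_{k+1})^2\le\langle p_k,(1-f_{k+1})^2\rangle-(1-f_k(S_k))^2+2\big(\langle p_k,f_{k+1}\rangle-f_k(S_k)\big)^+ .$$
The first two terms telescope in expectation. By (6), the positive part is at most $(1+\alpha)/H+|m_k(f_{k+1})|+|c_k(f_{k+1})|$. Using (8), Cauchy–Schwarz, and $z^2t/n\le\xi_t$, we obtain
$$\mathcal V\le2(1+\alpha)\xi_t+2\xi_t\sqrt{\mathcal V}+2\sum_{k<t}\mathbb E|m_k(f_{k+1})| .$$
For a constant sequence, (7) bounds the last sum by $\xi_t\sqrt{\mathcal V}$, which proves (9) in that case. Another application of (7) gives
$$\|m_t(v_j)\|_2\le C\sqrt{1+\alpha}\;\xi_t/n\qquad\text{for all }t,j.\tag{10}$$
For the sequence $(v_k)$, (10) bounds the last sum by $C\sqrt{1+\alpha}\,\xi_t^2$, and (9) follows again. Averaging (9) over $t=T+1$ shows that
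$$\sum_t\gamma^t\,\mathbb E\,d_t(v_{t+1})^2\le C(1+\alpha).$$

*Step 3: the weighted drift.* Let $X_t=\mathbb E[\ell\mid\mathcal F_t]$. The function $\ell$ is linear, with mean zero and variance $\|w\|_*^2$. Lemma 10 therefore gives $\mathbb EX_t^2\le z^2t/n$.

Fix $t$, and write $v=v_{t+1}$ and $i=i_t$. For every row $i'$, let $f_{i'}=w_{i'}\cdot(v-\langle\bar p_{i'},v\rangle)$, multiplying entrywise. Define
$$D_t=\mathbb E\big[(1+\ell)\big(v(S_{t+1})-\langle Q_i,v\rangle\big)\mid\mathcal F_t\big].$$
If row $i$ has been used $N$ times, put $\vartheta=(n_i+1)/(n_i+N+1)\in[1-t/n,1]$. The Dirichlet covariance formula gives
$$\begin{aligned}D_t&=(1+X_t)\big(m_t(v)-c_t(v)\big)+\vartheta\,\mathrm{Cov}_{p_t}(w_i,v),\\ \mathrm{Cov}_{p_t}(w_i,v)&=c_t(v)+m_t(f_i)-\langle p_t,w_i\rangle m_t(v).\end{aligned}$$
The leading terms in $c_t(v)$ cancel. Hence, when $|X_t|\le1$,
$$|D_t|\le3|m_t(v)|+|m_t(f_i)|+(|X_t|+t/n)\,|c_t(v)| .$$

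Since $d_k(f_{i_k})^2\le d_k(v)^2+m_k(v)^2$, equations (7), (9), and (10) bound the expectation of the first two terms by $C\sqrt{1+\alpha}\,\xi_t^{3/2}/n$. By (8), the expectation of the third is at most
$$z(1+z)\sqrt{\varepsilon/n}\;\xi_t^{3/2}\,\|d_t(v_{t+1})\|_2 .$$
We have $\sum_t\gamma^t\xi_t^3\le CH$. Cauchy–Schwarz and Step 2 now yield
$$\sum_t\gamma^t\,\mathbb E\big[|D_t|\,\mathbf 1\{|X_t|\le1\}\big]\le C(1+\alpha)(1+z^2)\varepsilon .$$

*Step 4: stopping.* The weight $1+\ell$ can be negative, so we stop at $\tau=\inf\{t:|X_t|>1\}$. Let $Y_t=u(R_t)+e^{-\alpha R_t}V_t(S_t)$ and $Y_\infty=u(R^\pi)$. By (3),
$$u(R^\pi)-Y_\tau=\sum_t\mathbb P(T=t)\,\mathbf 1\{\tau\le t\}\big(U_t-e^{-\alpha R_\tau}v_\tau(S_\tau)\big).$$
The factor multiplying $\mathbb P(T=t)$ is $\mathcal F_t$-measurable and has absolute value at most $\mathbf 1\{\tau\le t\}$. Doob's inequality gives $\mathbb P(\tau\le t)\le\mathbb EX_t^2$. Therefore
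$$\big|J(\pi,w)-\mathbb E[(1+\ell)Y_\tau]\big|\le\sum_t\mathbb P(T=t)\,\mathbb E\big[(1+|X_t|)\mathbf 1\{\tau\le t\}\big]\le2z^2\varepsilon .$$

Let $G_t\ge0$ be the amount by which action $A_t$ falls short of the maximum in (2). Since $u(x+y)=u(x)+e^{-\alpha x}u(y)$,
$$Y_{t+1}-Y_t=-e^{-\alpha R_t}G_t+\gamma^{t+1}e^{-\alpha R_{t+1}}\big(v_{t+1}(S_{t+1})-\langle Q_{i_t},v_{t+1}\rangle\big).$$
These increments are absolutely summable, so
$$\mathbb E[(1+\ell)Y_\tau]=V(Q)-\mathbb E\sum_{t<\tau}(1+X_t)e^{-\alpha R_t}G_t+\mathbb E\sum_{t<\tau}\gamma^{t+1}e^{-\alpha R_{t+1}}D_t .$$
Step 3 bounds the last sum. Since $0\le1+X_t\le2$ before $\tau$, the upper bound follows.

For the lower bound, truncation at $T'$ lowers each value and action value by an amount in $[0,\gamma^{T'}]$. Under $\mathrm{Plan}(Q,\alpha)$, we thus have $G_t\le\gamma^{T'}$ for $t<T'$ and $G_t\le\gamma^t$ afterward. Hence $\sum_tG_t\le(T'+H)n^{-2}\le2\varepsilon$. ∎

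### Proof of Theorems 4 and 5

All objective values lie in $[0,1]$, so we may assume $z^2\varepsilon\le1$. If $z=0$, the claims follow directly from Theorems 1 and 2. Assume $z>0$.

Set $g^\pi_i=h_i/(n_i+1)$, with $h$ as in (5). Then
$$J(\pi,w)=\mu^\pi+\langle g^\pi,w\rangle_*,\qquad\|g^\pi\|_*=\sigma^\pi,\qquad|g^\pi_{ij}|\le\varepsilon .$$
If $\sigma^\pi\ge2z\varepsilon$, the point $-zg^\pi/\sigma^\pi$ belongs to $\mathcal W$. Otherwise we use $w=0$. In both cases,
$$0\le\min_{w\in\mathcal W}J(\pi,w)-(\mu^\pi-z\sigma^\pi)\le2z^2\varepsilon .\tag{11}$$

The simulation in Algorithm 1 has the law of a static trajectory, and $\langle\hat g_k,w\rangle_*=U_T\,\ell_w(\bar P_T)$. Since $\ell_w(\bar P_t)=\mathbb E[\ell_w\mid\mathcal F_t]$, equation (3) shows that $\hat g_k$ is conditionally unbiased for $g^{\pi_k}$.

A step at row $i$ increases the expected squared $\|\cdot\|_*$-norm of the martingale $(\bar P_t-\bar p)/\bar p$ by at most
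$$\sum_j\frac{\bar P_{t,ij}}{(n_i+1)\bar p_{ij}}\le2,$$
using Assumption 1. Thus $\mathbb E\|\hat g_k\|_*^2\le2H$.

Put $e_k=g^{\pi_k}-\hat g_k$. Projection is nonexpansive, so telescoping $\|w_k-w\|_*^2$ gives, for every $w\in\mathcal W$,
$$\sum_k\langle g^{\pi_k},w_k-w\rangle_*\le\frac{z^2}{2\eta}+\frac\eta2\sum_k\|\hat g_k\|_*^2+\Big|\sum_k\langle e_k,w_k\rangle_*\Big|+z\Big\|\sum_ke_k\Big\|_* .$$
The right side does not depend on $w$. Since the $e_k$ are martingale differences, its expectation is at most $3z\sqrt{2HK}$. By Markov's inequality, it is at most $5zK\varepsilon$ with probability at least $1-\zeta$.

Let $V_*=\min_{w\in\mathcal W}V(Q^w)$. Because $J$ is linear under mixing of policies, on this event Theorem 2 gives
$$\min_wJ(\hat\pi,w)\ge\frac1K\sum_kJ(\pi_k,w_k)-5z\varepsilon\ge V_*-E-5z\varepsilon .$$
It also gives $\min_wJ(\pi,w)\le V_*+E$ for every $\pi$. Combining these bounds with (11) and Theorem 1,
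$$\varphi(V_*)-C_\alpha\kappa\varepsilon\le\rho(\hat\pi)\le\sup_\pi\rho(\pi)\le\varphi(V_*)+C_\alpha\kappa\varepsilon .$$
This proves Theorem 5. The event has positive probability, so Theorem 4 follows as well. ∎

### Proof of Proposition 6

The initial state offers a choice between two waiting states. Each has a self-loop and moves to a common absorbing state with its own probability $p\sim\mathrm{Beta}(n/H,n-n/H)$. Only the absorbing state pays reward, equal to one.

Either deterministic choice gives $F=\gamma^2x/(1+\gamma x)$, where $x=Hp$. By (12),
$$\mathrm{Cov}(F,p)=\frac1n\,\mathbb E\,\frac{(1-p)\gamma^2x}{(1+\gamma x)^2}\ge\frac cn .$$
The inequality holds because $\mathrm{Var}(x)\le\varepsilon\le1/8$, so $x\in[\frac12,\frac32]$ with probability at least $1/2$. Since $\mathrm{Var}(p)\le1/(Hn)$, we get $\sigma\ge c\sqrt\varepsilon$.

Choosing uniformly between the two states preserves $\mu$ and divides $\sigma$ by $\sqrt2$. Theorem 1 completes the proof. ∎

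### Proof of Theorem 7

We reduce from directed Hamiltonian path starting at vertex 1 in a graph with $m$ vertices, where $m$ is large. Add an arc from every vertex to vertex 1. A yes-instance now has a Hamiltonian cycle. In a no-instance, every walk from vertex 1 repeats a vertex among its first $m$ vertices. Constants in this proof may depend on $\alpha$ and $\psi$.

*Construction.* Choose an integer $k$ such that $\theta k\ge9$ is an integer and $k\delta\ge11$. Set
$$n=m^k,\quad H=m^{\theta k},\quad\Lambda=H/m^8,\quad\nu=n/\Lambda,\quad D=H/m .$$
Each vertex is a state with one action and three outcomes:

- *Stay*, with parameter $(\Lambda-1)\nu$.
- *Succeed*, with parameter $\nu/m$. This leads to an absorbing state with reward one.
- *Fail*, with parameter $\nu-\nu/m$. This leads through a deterministic corridor of $D$ states, at whose end the agent selects an out-neighbor.

All other rewards are zero, and deterministic rows have parameter $n$. Take $M=n^3$ independent copies. A new initial state moves to vertex 1 of a random copy, with parameter $M^2$ for each copy.

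*The outer risk is negligible.* For every policy, $F=\sum_cP_{0c}F_c$, where $F_c\in[0,1]$ depends only on copy $c$. Hence
$$|F-\mu|\le\Big|\frac1M\sum_c(F_c-\mathbb EF_c)\Big|+\sum_c\Big|P_{0c}-\frac1M\Big| .$$
Hoeffding's inequality and (13), with $|\nabla P_{0c}|^2\le M^{-3}$, give $\|F-\mu\|_p\le C\sqrt{p/M}$. By Lemma 12,
$$\rho(\pi)=\varphi(\mu^\pi)+o\big(1/(m^2\nu)\big)$$
uniformly in $\pi$. The joint ERM equals $\varphi(\mu^\pi)$ exactly.

*Repeated visits reduce $\mu$.* At each vertex, the odds $o$ of staying are independent of the probability of success given departure. The latter has law $\mathrm{Beta}(\nu/m,\nu-\nu/m)$.

Run the policy as if every departure were a failure. This defines a walk and sojourn lengths $\tau_1,\tau_2,\dots$, independent of the success probabilities. Success at visit $j$ would give return
$$B_j=\gamma^{1+\tau_1+\dots+\tau_j+(j-1)D}.$$
Let $k_l$ count earlier visits to the $l$-th vertex of the walk. Given the walk, the probability of $j$ initial failures is
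$$q_j=\prod_{l\le j}\Big(1-\frac{\nu/m}{\nu+k_l}\Big).$$
Summation by parts gives
$$\mu=\mathbb E\sum_{j\ge1}u(B_j)(q_{j-1}-q_j)=\mathbb E\Big[u(B_1)-\sum_{j\ge1}\big(u(B_j)-u(B_{j+1})\big)q_j\Big].$$

The factors in $q_j$ increase with $k_l$. Hence $q_j\ge q_j^*$, where $q_j^*$ corresponds to visiting all $m$ vertices cyclically. In a no-instance, moreover,
$$q_m-q_m^*\ge\frac{(1-1/m)^{m-1}}{m(\nu+1)} .$$
The first $j$ sojourns of the walk are among the first $j$ at each of the $m$ vertices, so their expected sum is at most $2mj\Lambda$. Jensen's inequality gives $\mathbb EB_m\ge c$. Therefore
$$\mathbb E[u(B_m)-u(B_{m+1})]\ge e^{-\alpha}(1-\gamma^D)\,\mathbb EB_m\ge c/m .$$
Let $\mu^*=\sum_j\mathbb Eu(B_j)(q^*_{j-1}-q^*_j)$. Following a Hamiltonian cycle gives $\mu=\mu^*$. In a no-instance, every policy has $\mu\le\mu^*-c/(m^2\nu)$.

*The value $\mu^*$ barely depends on the policy or graph.* For an integer $l\ge1$,
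$$\mathbb E[\gamma^{l\tau}\mid o]=\frac{\gamma^l}{1+(1-\gamma^l)o},$$
which is $(l/H)$-Lipschitz in $o$. Let $\chi_l$ be its mean under the original counts.

After $k'$ departures and $N$ stays, $o$ is a ratio of independent gamma variables with shapes $(\Lambda-1)\nu+N$ and $\nu+k'$. Couple it to the original ratio by adding independent gamma variables. The expected absolute difference is at most
$$\frac N{\nu-1}+\frac{\Lambda\nu k'}{(\nu-1)^2}.$$
Before visit $j$, we have $k'\le j$ and $\mathbb EN\le2mj\Lambda$. Thus
$$\mathbb E\big|\mathbb E[\gamma^{l\tau_j}\mid\text{past}]-\chi_l\big|\le\frac{Clj}{m^7\nu}.$$
Telescoping over visits gives
$$\big|\mathbb EB_j^l-\gamma^{l+l(j-1)D}\chi_l^j\big|\le\frac{Clj^2e^{-(j-1)/m}}{m^7\nu}\le\frac{Cl}{m^5\nu}.$$
Expand $u(x)=\sum_{l\ge1}(-\alpha)^{l-1}x^l/l!$. It follows that $|\mu^*-\mu_0|\le C/(m^5\nu)$ for a number $\mu_0$ independent of the policy and graph.

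*Decision.* The allowed loss is $n^{-\delta}H/n\le1/(m^3\nu)$. A policy achieving it has $\mu\ge\mu_0-o(1/(m^2\nu))$ in a yes-instance. Every policy has $\mu\le\mu_0-c/(m^2\nu)$ in a no-instance.

Polynomially many truncated simulations estimate $\mu$ well enough to distinguish these cases. The same simulation on a directed $m$-cycle estimates $\mu_0$. This decides Hamiltonian path in BPP. ∎

## Appendix B: Proofs of Section 4

### Proof of Theorem 8

Corollary 3 applies at every grid point with error at most $e_0=C(1+\bar\alpha)\sqrt\varepsilon$. Let $h^*$ be the largest grid objective. The returned policy has static EVaR at least $h^*-e_0$.

Now fix any policy. Levels $\alpha<b$ contribute negative values to the supremum defining EVaR. They can be ignored because $R^\pi\ge0$.

For $\alpha\ge b$, let $\alpha_k$ be the largest grid point at most $\alpha$. Then $1/\alpha_k-1/\alpha\le1/\bar\alpha$. Since ERM is nonincreasing in its level,
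$$\mathrm{ERM}^\alpha[R^\pi]-\frac b\alpha\le\mathrm{ERM}^{\alpha_k}[R^\pi]-\frac b{\alpha_k}+\frac b{\bar\alpha}\le h^*+e_0+\frac b{\bar\alpha}.$$
The loss is at most $2e_0+b/\bar\alpha\le C(1+b)/\log(1/\varepsilon)$. ∎

### Proof of Theorem 9

We reduce from directed Hamiltonian path from vertex 1 to vertex $m$, where $m$ is large. We may assume that every vertex other than $m$ has an out-neighbor. Constants may depend on $\beta$.

*Construction.* Let $K=m^6$, $H=m^{13}$, and $B=1/(2m)$. Choose an integer $k$ with $(k-13)\delta\ge23$. For part (a), set $n=2^{m^k}$ and $a=1/n$. For part (b), set $n=m^k$ and $a=1$.

Replace each vertex by a chain of $K$ states followed by a toll state. Each chain state has one action. It advances with Dirichlet parameter $a$ and escapes to an absorbing state with parameter $n-a$. At a toll state, the agent selects an out-neighbor, except that the toll state of vertex $m$ leads to absorption. Deterministic rows have parameter $n$. The process starts at the chain of vertex 1.

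Toll states have reward $1/2$, except that the one at vertex $m$ has reward $(1-B)/2$. All other rewards are one. Thus $Y=2H(1-R^\pi)\ge0$ is the discounted number of tolls, with an extra charge $B$ at vertex $m$. We have
$$\mathrm{EVaR}^\beta[R^\pi]=1-\frac{\mathcal E(Y)}{2H},\qquad\mathcal E(Y)=\inf_{s>0}\frac{b+\log\mathbb Ee^{sY}}s .$$
The discount factor at each of the first $m$ tolls is $1-O(m^{-6})$.

Let $\lambda=K\log(n/a)\ge m^6$. A fresh chain is completed with probability $e^{-\lambda}$. A previously completed chain is completed again with probability at least
$$\Big(\frac{a+1}{n+1}\Big)^K\ge e^{-(1-1/m)\lambda}.$$
This holds for both parameter choices when $m$ is large. Given its seed, a policy determines a walk that it follows until absorption.

*A Hamiltonian path.* On such a path, completing exactly $j$ chains has probability at most $e^{-j\lambda}$ and gives $Y\le(1+B/m)j$. Taking $s=(\lambda-m)/(1+B/m)$ gives $\mathbb Ee^{sY}\le\sum_{j\ge0}e^{-jm}$. Hence
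$$\mathcal E(Y)\le\frac b\lambda\Big(1+\frac Bm+O(m^{-5})\Big).$$

*Other walks.* If $\mathbb P(Y\ge y)\ge e^{-x}$ with $x\ge b$ and $y>0$, then
$$\mathcal E(Y)\ge\inf_{s>0}\frac{b+(sy-x)^+}s=\frac{by}x .$$
Suppose the policy's walk fails to be a Hamiltonian path with probability at least $1/2$. Such a walk either reaches vertex $m$ at a position $j\le m-1$ or has at least $m$ vertices and a repetition among the first $m$. One of these at most $m$ cases has probability at least $1/(2m)$.

For arrival at position $j$, use
$$y=(j+B)(1-O(m^{-6})),\qquad x=j\lambda+\log(2m).$$
For a repetition, use
$$y=m(1-O(m^{-6})),\qquad x=(m-1/m)\lambda+\log(2m).$$
Since $B/(m-1)\le m^{-2}$, both cases give
$$\mathcal E(Y)\ge\frac b\lambda\Big(1+\frac B{m-1}-O(m^{-5})\Big).$$

*Decision.* In a yes-instance, such a policy has loss at least
$$\frac c{H\lambda m^3}\ge\frac{c'}{m^{22}\log n}.$$
For large $m$, this exceeds the allowed loss in both (a) and (b). A policy achieving the allowed loss therefore selects a Hamiltonian path with probability greater than $1/2$. We recover that path by running the policy on a history in which every chain advances, and then verify it. This decides Hamiltonian path in BPP. ∎

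## Appendix C: Technical Lemmas

Let $\mathcal H_k$ be the polynomials in $P$ of total degree at most $k$ that are orthogonal to all polynomials of lower degree. Write $f_{[k]}$ for the projection of $f$ onto $\mathcal H_k$. Rows with one successor are constant and are omitted.

**Lemma 10.** *Let the Dirichlet parameters be arbitrary, let $t\ge1$, and let $\lambda=t/(n+t)$. Every polynomial $f$ satisfies*
$$\|\mathbb E[f\mid\mathcal G_t]\|_2^2\le\sum_k\lambda^k\|f_{[k]}\|_2^2 .$$
*If $U$ is $\mathcal G_t$-measurable and $G=\mathbb E[U\mid P]$, then $\sum_k\lambda^{-k}\|G_{[k]}\|_2^2\le\|U\|_2^2$.*

*Proof.* First consider one row, with parameters $a_j$ and sample counts $N_j$. For a monomial $P^{\mathbf m}$ of degree $k$,
$$\mathbb E[P^{\mathbf m}\mid\mathcal G_t]=\frac{\prod_j(a_j+N_j)^{\uparrow m_j}}{(n_i+t)^{\uparrow k}},\qquad\mathbb E\Big[\prod_jN_j^{\downarrow m_j}\,\Big|\,P\Big]=t^{\downarrow k}P^{\mathbf m},$$
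where arrows denote rising and falling factorials. The self-adjoint operator $f\mapsto\mathbb E[\mathbb E[f\mid\mathcal G_t]\mid P]$ therefore multiplies $P^{\mathbf m}$ by $t^{\downarrow k}/(n_i+t)^{\uparrow k}\le\lambda^k$, up to lower-degree terms. It acts by this scalar on $\mathcal H_k$. Taking tensor products over rows proves the first claim.

The function $G$ is a polynomial. For the second claim, take $f=\sum_k\lambda^{-k}G_{[k]}$ and apply Cauchy–Schwarz to $\mathbb E[fG]=\mathbb E\big[U\,\mathbb E[f\mid\mathcal G_t]\big]$. ∎

The Wright–Fisher diffusion [16, Chapter 10] with generator
$$\mathcal L=\sum_i\Big[\frac1{n_i}\sum_{j,k}P_{ij}(\delta_{jk}-P_{ik})\partial_{ij}\partial_{ik}-\sum_j(P_{ij}-\bar p_{ij})\partial_{ij}\Big]$$
is reversible for the law of $P$, and
$$-\mathbb E[f\,\mathcal Lg]=\mathbb E\sum_in_i^{-1}\mathrm{Cov}_{P_i}(\partial_if,\partial_ig).\tag{12}$$
Put $x_{ij}=\sqrt{P_{ij}}$, so that each $x_i$ lies on a unit sphere. Give the product of these spheres the metric $\sum_i4n_i|dx_i|^2$. In this metric,
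$$|\nabla f|^2=\sum_in_i^{-1}\mathrm{Var}_{P_i}(\partial_if).$$

**Lemma 11.** *Every polynomial satisfies $\mathbb E|\nabla f|^2\le\sum_kk^2\|f_{[k]}\|_2^2$, and $\mathcal Lf=-f$ on $\mathcal H_1$. Under Assumption 1, every Lipschitz $f$ satisfies*
$$\|f-\mathbb Ef\|_p\le C\sqrt p\,\||\nabla f|\|_p\qquad(p\ge2).\tag{13}$$

*Proof.* The leading-term argument of Lemma 10 shows that $-\mathcal L$ has eigenvalue $\sum_i\big(k_i+k_i(k_i-1)/n_i\big)$ on products of orthogonal polynomials with row degrees $k_i$. This is at most $(\sum_ik_i)^2$ and equals one in total degree one. Equation (12) gives the first claim.

For (13), consider a row with $d$ successors. The vector $x_i$ has density proportional to $\prod_jx_{ij}^{2n_i\bar p_{ij}-1}$ on the geodesically convex positive orthant of the sphere. Along a unit-speed great circle, $(-\log x_{ij})''\ge1$. By Assumption 1, the negative log-density therefore has Hessian at least $2n_i-d$.

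The sphere has Ricci curvature $d-2$. After rescaling the metric, the sum of these two curvatures is at least $(2n_i-2)/(4n_i)\ge1/4$, because $n_i\ge2$.

The Bakry–Émery criterion and tensorization [17] give $\mathrm{Ent}(f^2)\le8\,\mathbb E|\nabla f|^2$. The boundary is handled by exhausting each orthant with smooth convex subsets. By [18], this logarithmic Sobolev inequality implies (13). ∎

**Lemma 12.** *Let $\psi$ be admissible, let $s\ge0$, and suppose $\|X-m-sZ\|_p\le p\theta$ for all $p\ge2$. Then*
$$|\psi[X]-(m-zs)|\le C(\kappa\theta+s\varepsilon).$$

*Proof.* Let $D=X-m-sZ$. Expanding the exponential gives $\mathbb Ee^{|D|/(6\theta)}\le2$.

In the coherent case, $\psi[\pm D]\ge\mathrm{EVaR}^\beta[\pm D]\ge-6\theta(b+\log2)$. Apply superadditivity to $X=(m+sZ)+D$ and to $m+sZ=X-D$.

For VaR, let $q=1-\beta\le1/2$. The event $|D|>6\theta\log(2/(q\varepsilon))$ has probability at most $q\varepsilon$. Up to $C\kappa\theta$, the $q$-quantile of $X$ therefore lies between the $q(1-\varepsilon)$- and $q(1+\varepsilon)$-quantiles of $m+sZ$. The normal quantile function has derivative at most $C/q$ on $[q/2,3q/2]$. Both quantiles are thus within $Cs\varepsilon$ of $m-zs$. ∎
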